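\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rms}{\mathrm{rms}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Stability implies coherence in Gaussian random neuronal networks with low-rank feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mean-field theory describes a large random neuronal network for a limited time after it starts from a typical state. It leaves open whether the network has other stable states, reached after long transients or created by training a feedback loop. We settle this question for $\tanh$ networks with independent Gaussian weights of any gain, whose feedback and strong inputs act within a fixed subspace of bounded dimension. We call a trajectory stable if perturbations decay exponentially, with constants independent of the network size, outside a small fraction of directions, and if amplification through the feedback obeys a mild bound. With probability exponentially close to one, every stable trajectory has asymptotically Gaussian microscopic fluctuations that satisfy the mean-field equation. This holds simultaneously for all initial conditions, read-out weights and input waveforms. Moreover, the activities of individual neurons can be reconstructed, to any fixed mean-square accuracy, from the weights and the recent history of the macroscopic activity and of the variance around it. Stable states are therefore coherent, and the number of distinguishable stable firing patterns is bounded independently of the network size. It follows that the finely tuned, critically balanced network has no stable trajectory in this sense above the transition to chaos, which answers a question of Hayakawa and Fukai about limit cycles. If that network is stably entrained through $\sqrt N$ neurons, the spread of its activities is at most of order $N^{-1/4}$.
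\end{abstract}

\maketitle

\section{Introduction}
In some states of the brain, the activities of individual neurons are locked to a rhythm of the surrounding population. In other states they are nearly unrelated to it \cite{Gray,Poulet}. A theory of this coherence should explain when a few macroscopic variables determine what every neuron does, and when the neurons retain a state of their own.

Randomly connected networks are the standard setting for this question. Their mean-field theory (MFT) replaces the recurrent input to a neuron by a Gaussian process with a self-consistent covariance \cite{SCS}. It predicts chaos at strong coupling, suppression of that chaos by inputs \cite{RAS}, and low-dimensional dynamics in the presence of low-rank connectivity \cite{MO}. Hayakawa and Fukai \cite{HF} extended it to networks at the critical balance between excitation and inhibition, where microscopic fluctuations drive the population activity. In their simulations, neurons with diverse waveforms locked to a common rhythm, and the same assignment of waveforms to neurons returned from different initial conditions. For a finely tuned variant with vanishing row sums, they found that an observed autonomous oscillation was unstable in the MFT. They could not rule out stable limit cycles with other waveforms.

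These stability analyses start from a solution of the MFT. They thus assume that a stable state of the network is a mean-field state. Rigorous derivations of the MFT do not provide this, because they concern finite times and initial conditions that are independent of the weights \cite{BAG,CT,Touboul}. A point on an attractor is a function of the weights, and so is a trained read-out. Nor is the MFT valid for all trajectories. Calculations indicate that a chaotic network has exponentially many unstable equilibria, whose statistics differ from the mean-field ones \cite{WT,Stubenrauch,Yang}. One may therefore ask whether there are also oscillations or irregular states that are stable and yet invisible to the theory.

In this study, we prove that there are none, for Gaussian weights and for stability with size-independent constants. The result is uniform over initial conditions and over all feedback and inputs that act within a given low-dimensional subspace. It requires no periodicity or stationarity. We also give a formula that recovers the microscopic state from the weights and the macroscopic history. Coherence and a size-independent bound on the number of stable patterns follow from this formula. For the finely tuned network the formula gives zero, which excludes stable limit cycles of every waveform and period.

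\section{Model}
For vectors in $\R^n$, we write $\langle x,y\rangle=n^{-1}\sum_ix_iy_i$ and $\|x\|^2=\langle x,x\rangle$. For a matrix, $\|A\|$ is the operator norm and $\|A\|_\rms=(n^{-1}\operatorname{tr}AA^T)^{1/2}$. The network obeys
\begin{equation}
\dot h=-h+(\sigma WP+M)\phi(h)+I(t)+e(t),\qquad h\in\R^n, \label{model}
\end{equation}
where $\phi=\tanh$ acts on each coordinate, $\sigma>0$, and the entries of $W$ are independent $N(0,1/n)$ variables.

Two objects are fixed before $W$ is drawn: a subspace $\V$ of dimension at most $p$, and a division of the neurons into at most $p$ populations. Let $\Pi$ be the projection that averages over each population. The \emph{untuned} model has $P=1$, and the \emph{finely tuned} model has $P=1-\Pi$. The feedback $M$ is any matrix with range in $\V$. The input $I(t)$ takes values in $\V$, and $e(t)$ is a weak input in an arbitrary direction. Both are measurable and locally bounded. We allow $M$, $I$, $e$ and $h(0)$ to depend on $W$ in any way.

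This setting includes low-rank networks \cite{MO} and reservoirs with fixed feedback weights and trained read-outs \cite{JH,SA}. The \emph{critically balanced network} of Ref.~\cite{HF}, with Gaussian weights, has two populations of size $N$ and
\begin{equation}
n=2N,\qquad \sigma=\sqrt2\,\sigma_0,\qquad M=g_0N^{-1/2}\,\one\mathbf v^T,\qquad \V=\operatorname{range}\Pi. \label{critical}
\end{equation}
Here $\mathbf v$ equals $+1$ on excitatory and $-1$ on inhibitory neurons. A stimulus of amplitude $A$ to $\sqrt N$ neurons is a weak input with $\|e\|\le AN^{-1/4}$.

As in Ref.~\cite{HF}, we split $h=m+x$ into macroscopic and microscopic parts:
\begin{align}
\dot m&=-m+M\phi(h)+I,\qquad m(0)=0, \label{macro}\\
\dot x&=-x+\sigma WP\phi(x+m)+e. \label{micro}
\end{align}
Then $m(t)\in\V$, and we put $q(t)=\|x(t)\|^2$. If $\|W\|\le3$ and $\|e\|\le1$, every trajectory eventually satisfies $\|x\|\le3\sigma+2$.

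Let $\widehat U(t,s)=\partial h(t)/\partial h(s)$, and let $K\ge1$ and $0<\lambda\le1$. A trajectory is \emph{$(K,\lambda,T,c)$-stable} if, for all sufficiently large $s$ and all $t\in[s,s+T]$,
\begin{equation}
\min_{\operatorname{rank}F\le cn}\|\widehat U(t,s)-F\|_\rms\le Ke^{-\lambda(t-s)},\qquad \|M\|\,\|\widehat U(t,s)\|_\rms\le cn. \label{stable}
\end{equation}
The first condition asks a random perturbation to decay, apart from its components in $cn$ exceptional directions. It allows the neutral direction of a limit cycle and the few unstable directions of low-dimensional chaos. The second condition is automatic for large $n$ if $\|M\|$ is bounded. For Eq.~(\ref{critical}), it only limits the amplification to $c\sqrt N/g_0$. Appendix \ref{app:response} relates the first condition to the usual criterion $\sigma\|\phi'(h)\|<1$ for fixed points, and shows that strong inputs produce stable trajectories at every $\sigma$.

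\section{Mean-field theory}
\subsection{Self-consistent equation}
We take the moment of observation as the origin of time and consider the preceding interval $[-T,0]$. Write $x_t=x(t)$, $f_t(y)=\phi(y+m(t))$ and $D(t,s)=\langle x_t,x_s\rangle$. Let $X_t\in\R^n$ have independent coordinates, each a centered Gaussian process with covariance $D$, and put
\[
C(t,s)=\E\langle Pf_t(X_t),Pf_s(X_s)\rangle .
\]
We say that the trajectory \emph{obeys the MFT to accuracy $\delta$} if two conditions hold for all $t,s\in[-1/\delta,0]$. First, the empirical distribution of the pairs $(x_{t,i},x_{s,i})$ is within $\delta$ of the law of $(X_{t,1},X_{s,1})$ in the quadratic Wasserstein distance $\mathcal W_2$. Second,
\begin{equation}
\Big|D(t,s)-\sigma^2\int_{-T}^t\!\int_{-T}^se^{u-t}e^{v-s}C(u,v)\,dv\,du\Big|\le\delta. \label{mft}
\end{equation}
This is the integral form of the familiar equation $(1+\partial_t)(1+\partial_s)D=\sigma^2C$.

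\subsection{Reconstruction of individual activities}
For $\nu\ge0$, let $f^{(\nu)}(y)=\E f(y+\sqrt\nu Z\one)$, where $Z$ is a standard Gaussian variable. Define a cascade by $x^{[0]}=0$ and
\begin{equation}
\dot x^{[l+1]}_t=-x^{[l+1]}_t+\sigma WPf_t^{(\nu^l_t)}(x^{[l]}_t),\qquad x^{[l+1]}_{-T}=0,\qquad \nu^l_t=\big(q(t)-\|x^{[l]}_t\|^2\big)_+ . \label{cascade}
\end{equation}
Each level treats the variance not yet explained as independent noise. The cascade is feed-forward, and it uses the trajectory only through $m$ and $q$.

\subsection{Trajectories that forget their past}\label{sec:general}
We prove the main statement for more general nonlinearities, which will let us rescale the activity later. A \emph{rate map} is a map $f(y)_i=f_i(y_i)$ with $f_i\in C^2$, $0\le f_i'\le1$, $|f_i''|\le1$ and $\|f(0)\|\le1$. Distances between maps are measured by
\[
\|f\|_*=\sup_y\frac{\|f(y)\|}{1+\|y\|}.
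\]
A family $\F$ of rate maps has \emph{modulus} $\mathcal N$ if the following holds for every $\eta>0$. The populations can be subdivided into at most $\mathcal N(\eta)$ cells, and $\F$ has an $\eta$-net of at most $\mathcal N(\eta)$ rate maps whose components coincide within each cell. The family $\{\phi(\cdot+m):m\in\V\}$ has a modulus that depends only on $p$ (Appendix \ref{app:nets}).

An \emph{orbit} is a solution on $[-T,0]$ of
\begin{equation}
\dot x_t=-x_t+\sigma WPf_t(x_t)+e_t,\qquad f_t\in\F,\quad \|x_t\|\le R,\quad\|e_t\|\le c, \label{orbit}
\end{equation}
with measurable $f_t$ and $e_t$. Put $d_t=f_t'(x_t)\in[0,1]^n$, and let $U(t,s)$ be the propagator of $-1+\sigma WP\diag(d_t)$. The orbit is \emph{forgetting} if
\begin{equation}
\|U(0,s)\|_\rms\le Ke^{\lambda s}\qquad(-T\le s\le0). \label{forget}
\end{equation}
This condition concerns the present time only, so it permits intervals of expansion in the past.

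\begin{proposition}\label{prop}
Given $\sigma,p,R,K,\lambda,\mathcal N$ and $\delta>0$, there are $k$, $T$ and $c>0$ with the following property. For all large $n$ and each deterministic family $\F$ with modulus $\mathcal N$, with probability at least $1-e^{-cn}$, every forgetting orbit obeys the MFT to accuracy $\delta$ and satisfies $\|x_0-x^{[k]}_0\|\le\delta$.
\end{proposition}

The proof occupies Appendices \ref{app:response}--\ref{app:end} and has four steps.
\begin{enumerate}
\item A forgetting orbit can be followed from a whole ball of initial conditions. A comparison of volumes then shows that, on the span of the orbit, $W$ differs from a Gaussian isometry by an operator whose Hilbert--Schmidt norm is bounded independently of $T$.
\item This bounded discrepancy, together with the Gaussian Poincar\'e inequality, forces the orbit to return close to one of its earlier states.
\item For an orbit that returns, the two volumes in the first step nearly cancel. The discrepancy is then small, which gives the MFT.
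\item A second use of the Poincar\'e inequality shows that the cascade converges.
\end{enumerate}

\section{Results}
Below, ``with high probability'' means with probability at least $1-e^{-cn}$ over $W$, for all sufficiently large $n$.

\subsection{Every stable state is a mean-field state}
\begin{theorem}\label{thm:main}
Given $\sigma,p,K,\lambda$ and $\delta>0$, there are $k$, $T$ and $c>0$ such that the following holds with high probability, in both the untuned and the finely tuned model. For all $M$, $I$, $h(0)$ and $e$ with $\sup_t\|e(t)\|\le c$, every $(K,\lambda,T,c)$-stable trajectory, observed at any sufficiently late time,
\begin{enumerate}
\item[(a)] obeys the MFT to accuracy $\delta$, and
\item[(b)] satisfies $\|h-m-x^{[k]}\|\le\delta$ at the time of observation.
\end{enumerate}
\end{theorem}
\begin{proof}
At late times, Eq.~(\ref{micro}) is an orbit of the family $\{\phi(\cdot+m):m\in\V\}$ with $R=3\sigma+2$. By Lemma \ref{lem:feedback}, it is forgetting with constant $2K$ if $c$ is small. Apply Proposition \ref{prop}.
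\end{proof}

The event on which the theorem holds does not depend on the feedback. Hence no training rule for $M$ can create a stable state outside the MFT.

\subsection{Coherence and the number of stable patterns}
The following statements hold on the event of Theorem \ref{thm:main}, for the trajectories and times of observation covered by it.

\begin{corollary}\label{cor:coherence}
There is $c'>0$, independent of $n$, with the following property. If the histories of $m$ and $q$ for two stable trajectories agree to within $c'$ over the last $T$ time units, then their present states satisfy $\|h-h'\|\le3\delta$. In particular, if $m$ and $q$ have a period $\tau$ of any length, then $\|h(t+\tau)-h(t)\|\le3\delta$ for all large $t$.
\end{corollary}
\begin{proof}
Changing $m$, $y$ and $\nu$ changes $f^{(\nu)}(y)$ by at most $\|m-m'\|+\|y-y'\|+|\nu-\nu'|^{1/2}$. Since $\|W\|\le3$, induction on $l$ shows that $x^{[k]}$ is continuous in the history of $(m,q)$, uniformly in $n$. Now use (b) for both trajectories.
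\end{proof}

Thus a stable network cannot hide a subharmonic rhythm behind periodic $m$ and $q$. Nor can it realize the same macroscopic history with the waveforms reshuffled among the neurons. This accounts for the reproducibility of the waveforms in a stable coherent state.

\begin{corollary}\label{cor:repertoire}
There is a list of at most $L(\sigma,p,K,\lambda,\delta)$ vectors, depending on $W$ but not on $M$, the inputs or the initial condition, such that every stable firing pattern $\phi(h)$ is within $3\delta$ of a vector in the list.
\end{corollary}
\begin{proof}
By Appendix \ref{app:nets}, $x^{[k]}_0$ is within $\delta$ of the output $\tilde x$ of one of boundedly many discrete cascades. Choose a member $g$ of a fixed finite net with $\|f_0-g\|_*\le\delta/(3\sigma+3)$. Then $\|f_0(x_0)-g(\tilde x)\|\le3\delta$.
\end{proof}

\subsection{Dynamics of the finely tuned model}
\begin{theorem}\label{thm:tuned}
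Let $P=1-\Pi$ and $\V=\operatorname{range}\Pi$. Given $\sigma,p,K,\lambda$, there are $T$, $c>0$ and $C$ such that the following hold with high probability.
\begin{enumerate}
\item[(a)] For all $M$, $I$, $h(0)$ and $e$ with $\sup_t\|e(t)\|\le c$, every $(K,\lambda,T,c)$-stable trajectory satisfies
\[
\limsup_{t\to\infty}\|x(t)\|\le C\sup_t\|e(t)\|.
\]
\item[(b)] If $\sigma>1$, the critically balanced network (\ref{critical}) with $I=e=0$ has no $(K,\lambda,T,c)$-stable trajectory, for any $g_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) For $0<\alpha\le1$, let $\F_\alpha$ consist of the maps
\[
y\mapsto\alpha^{-1}[\phi(\alpha y+m)-\phi(m)],\qquad m\in\V,
\]
and let $\F_0$ consist of their linear limits. These families have a common modulus (Appendix \ref{app:nets}). Their components coincide within each population, so $Pf^{(\nu)}(0)=0$ and the cascade vanishes identically.

Apply Proposition \ref{prop} with $R=3\sigma+2$, $\delta=1\le R/2$ and constant $3K$ to $\F_0$ and to $\F_\alpha$ for $\alpha=1,2^{-1},\dots,2^{-n}$. Call its constants $T$ and $c_1$. A union bound over these $n+2$ families preserves high probability. We take $c\le c_1/2$ small enough for Lemma \ref{lem:feedback}.

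Let $\alpha=2^{-j}$. Suppose that $\sup\|e\|\le c_1\alpha/2$ and that $\|x\|\le R\alpha$ at all late times. Since $P\phi(m)=0$, the function $x/\alpha$ is an orbit of $\F_\alpha$ with the same propagator $U$ as $x$. It is forgetting by Lemma \ref{lem:feedback}. If $j>n$, we regard it as an orbit of $\F_0$ instead. This changes the weak input and the propagator by only $O(2^{-n}\sqrt n)$, because every coordinate of $x$ is at most $2^{-n}R\sqrt n$. In both cases, Proposition \ref{prop} gives $\|x\|\le R\alpha/2$ at all sufficiently late times. Iterating from $\alpha=1$ proves (a) with $C=2R/c_1$.

(b) Here $m$ is a multiple of $\one$ and $M\one=0$, so
\[
\dot m=-m+M[\phi(x+m)-\phi(m)].
\]
On a stable trajectory $x\to0$ by (a). Hence $m\to0$ and $d_t\to\one$. The quantity $\Gamma$ of Appendix \ref{app:response} then satisfies
\[
\Gamma(t+L,t)^2\longrightarrow e^{-2L}\sum_{k\ge0}\frac{(\sigma L)^{2k}}{k!^2}\qquad(t\to\infty).
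\]
For $\sigma>1$, this limit exceeds $16K^2$ for some $L$. Enlarge $T$ so that $T\ge L$, and decrease $c$ accordingly. Equation (\ref{compare}) and Lemma \ref{lem:feedback} give $\Gamma(t+L,t)\le4K$, a contradiction.
\end{proof}

Part (b) excludes fixed points, limit cycles and low-dimensional attractors together, whenever they are stable in the sense of Eq.~(\ref{stable}). The mechanism is easiest to see for a Gaussian fixed point of variance $q>0$. Fine tuning gives $q=\sigma^2\operatorname{Var}\phi(m+\sqrt qZ)$. The Poincar\'e inequality bounds the right-hand side by $q\,\sigma^2\E\phi'(m+\sqrt qZ)^2$, which is incompatible with the criterion $\sigma^2\E\phi'^2<1$.

\subsection{External inputs to $\sqrt N$ excitatory neurons}
Stimulate $\sqrt N$ neurons of the finely tuned network (\ref{critical}) with any waveform of amplitude at most $A$. Reference \cite{HF} reads out the microscopic activity through $\gamma=2\langle r,(1-\Pi)\phi(h)\rangle$ with $|r_i|\le1$. Since $\|(1-\Pi)\phi(h)\|\le\|x\|$, Theorem \ref{thm:tuned}(a) gives, for large $N$,
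\begin{equation}
\limsup_{t\to\infty}|\gamma(t)|\le2CAN^{-1/4}
\end{equation}
on every stable trajectory, even if $r$ is chosen with knowledge of $W$. A read-out of order one was expected in Ref.~\cite{HF}. The scaling plots there show the read-out divided by the spread of the firing rates, and this ratio can remain of order one while both quantities vanish. Our result shows that a read-out of order one is incompatible with size-independent stability in the finely tuned model.

\section{Discussion}
We have shown that, for Gaussian weights and in the sense of Eq.~(\ref{stable}), stability alone forces a trajectory to obey the MFT and to be coherent with its macroscopic variables.

\subsection{Closely related results}
The closest earlier evidence concerns equilibria. Ben Arous, Fyodorov and Khoruzhenko found a phase of Gaussian random vector fields in which all of the exponentially many equilibria are typically unstable \cite{BFK}. Kac--Rice and replica calculations lead to a similar picture for neuronal networks \cite{Stubenrauch,Yang}; see also Ref.~\cite{Count}. Our volume comparison plays the role of the Kac--Rice formula for trajectories that need not close up.

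Networks with vanishing row sums and strong feed-forward structure were studied in Refs.~\cite{GM,LS}, and the stochastic MFT of Ref.~\cite{HF} has been extended to other connectivity motifs \cite{Sherf}. Culp and Nicola analyzed the stability of the synchronous solution under common input \cite{CN}. Takasu, Gast and Kennedy showed within the MFT that vanishing row sums promote chaos for saturating, non-odd nonlinearities \cite{TGK}. Theorem \ref{thm:tuned} concerns all trajectories of the finite network.

Several of our tools are borrowed. Gaussian conditioning along an iteration follows Bolthausen \cite{Bolthausen}, and the cascade is in the spirit of his construction of solutions of the TAP equations. The trace calculation is a uniform version of asymptotic freeness \cite{Voiculescu}. The record times are those of Pliss \cite{Pliss}. Gaussian concentration and the Poincar\'e inequality can be found in Ref.~\cite{BLM}.

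\subsection{Suppression of chaos and reservoir computing}
Theories of input-driven and trained networks test the stability of a mean-field solution \cite{RAS,MO,RB}. Theorem \ref{thm:main} shows that this procedure misses no microscopic state that is stable in our sense. A general driven network can have several stable responses to one input \cite{Ceni}. In a Gaussian network, such responses must differ in their history of $m$ or $q$. Corollary \ref{cor:repertoire} also limits what training can achieve. At fixed feedback dimension, stability constants and resolution, the number of storable firing patterns stays bounded as neurons are added. This contrasts with networks of bistable units, which can have exponentially many stable states \cite{Stern}.

\subsection{Limitations and future extensions of the theory}
The proof uses Gaussian weights. It does not cover the two-point distributions used in Ref.~\cite{HF} to impose Dale's law exactly, or a subspace $\V$ adapted to $W$. The constants come from compactness arguments and give no useful estimate for a particular size.

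We do not exclude attractors whose relaxation time diverges with $n$, and we do not prove that the excluded trajectories have a positive Lyapunov exponent. Finally, the theorems describe the microscopic state given its macroscopic history. They do not determine which histories occur, or with what probability.

\appendix

\section{Linear response along an arbitrary trajectory}\label{app:response}
In the appendices, the constant $c$ is always chosen after the other parameters. We assume $\|W\|\le3$, which holds with high probability. Orbits are then Lipschitz in time, with a constant depending only on $\sigma$ and $R$.

Put $\Theta_0=1$ and
\begin{equation}
\Theta_k(t,s)=\int_{t>s_1>\dots>s_k>s}d_{s_1}\otimes\dots\otimes d_{s_k}\,ds_1\cdots ds_k,\qquad
\Gamma(t,s)^2=e^{-2(t-s)}\sum_{k\ge0}\sigma^{2k}\|\Theta_k(t,s)\|^2 .
\end{equation}
Tensor norms are those induced by $\langle\cdot,\cdot\rangle$. For $s\le u\le t$, we have $\Theta_k(t,s)=\sum_{a+b=k}\Theta_a(t,u)\otimes\Theta_b(u,s)$. All entries are nonnegative, so
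\begin{equation}
\Gamma(t,s)\ge\Gamma(t,u)\Gamma(u,s),\qquad\Gamma(t,s)\ge e^{-(t-s)}. \label{super}
\end{equation}
Also $\|\Theta_k\|\le L^k/k!$ with $L=t-s$. Splitting the sum at $k=\lceil2e\sigma L\rceil$ and using the Cauchy--Schwarz inequality gives
\begin{equation}
e^{-L}\sum_k\sigma^k\|\Theta_k(t,s)\|\le C_\sigma\sqrt{1+L}\;\Gamma(t,s). \label{lone}
\end{equation}

\begin{lemma}\label{lem:trace}
Fix $T$ and $\eta>0$. With high probability, for all measurable $d:[-T,0]\to[0,1]^n$ and all $s\le t$, the diagonal of $U(t,s)U(t,s)^T$, viewed as a vector, is within $\eta$ of $\Gamma(t,s)^2\one$.
\end{lemma}
\begin{proof}
Let $\tau=n^{-1}\operatorname{tr}$. For diagonal matrices $B,A_j,A_j'$ with entries in $[-1,1]$, consider
\[
F(W)=\tau\big(B\,WA_1\cdots WA_k\,(WA_1'\cdots WA_l')^T\big).
\]
The indices form two directed paths with the same start and the same end. Each pairing in Wick's formula identifies their edges in pairs, and contributes $O(1/n)$ unless the resulting graph is a tree. A directed tree has at most one directed path between two vertices, so in that case the paths coincide. Hence, uniformly,
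\[
\E F=\delta_{kl}\,\tau(B)\prod_j\tau(A_jA_j')+O(1/n).
\]
On $\{\|W\|\le3\}$, $F$ is an $O(1/n)$-Lipschitz function of the standard Gaussian entries of $\sqrt nW$. A bounded Lipschitz extension has mean $\E F+o(1)$, and its fixed-size deviations have probability $e^{-c'n^2}$. Since $F$ is linear in each diagonal matrix, it suffices to take a union bound over the $2^{(k+l+1)n}$ choices of sign matrices. Inserting the factors $P$ changes $F$ by $O(1/n)$.

The Dyson series of $U$ converges uniformly, so $\tau(BUU^T)-\tau(B)\Gamma^2$ is uniformly small. Choosing $B$ as a sign matrix controls the diagonal in mean absolute value. Its entries are bounded, so this also controls it in mean square.
\end{proof}

Since $\Gamma\ge e^{-T}$, we may choose $\eta$ so that
\begin{equation}
\tfrac12\Gamma\le\|U\|_\rms\le2\Gamma,\qquad\|\diag(UU^T)\|\le2\Gamma^2. \label{compare}
\end{equation}
We assume this from now on.

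At a fixed point, $\|\Theta_k\|=(\|d\|L)^k/k!$, so $\Gamma$ decays exponentially exactly when $\sigma\|d\|<1$. In general, $\Gamma\le e^{-(1-\sigma\sup\|d\|)L}$. For example, take $M=e=0$ and a large constant input $I\propto\one$. Since $\|x\|$ is eventually at most $3\sigma+2$, we eventually have $\sigma\|d\|\le1/2$. Every trajectory is then stable with $K=2$ and $\lambda=1/2$.

\begin{lemma}\label{lem:feedback}
Fix $K$, $\lambda$ and $T$. If $c$ is small and $n$ is large, a $(K,\lambda,T,c)$-stable trajectory satisfies $\|U(t,s)\|_\rms\le2Ke^{-\lambda(t-s)}$ for all large $s$ and all $t\in[s,s+T]$.
\end{lemma}
\begin{proof}
Duhamel's formula gives
\[
\widehat U(t,s)-U(t,s)=\int_s^tU(t,u)M\diag(d_u)\widehat U(u,s)\,du .
\]
The function $u\mapsto U(t,u)$ is bounded and Lipschitz, with constants $C=C(\sigma,T)$. Take $r=\lceil\sqrt c\,n\rceil$ equally spaced times $u_a$ in $[s,t]$. Let $Q$ be the orthogonal projection whose kernel is spanned by the spaces $U(t,u_a)\V$ and the range of the matrix $F$ in Eq.~(\ref{stable}). Then $\|QU(t,u)M\|\le C\|M\|/r$ for all $u$, and
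\[
\|U\|_\rms\le\|Q\widehat U\|_\rms+\|Q(\widehat U-U)\|_\rms+\|(1-Q)U\|_\rms
\le Ke^{-\lambda(t-s)}+\frac{Ccn}{r}+C\sqrt{\frac{pr+cn}{n}} .
\]
The last two terms sum to less than $e^{-T}$ for small $c$ and large $n$.
\end{proof}

\emph{Record times.} Consider a forgetting orbit, and put $\mu=\lambda/2$ and $\ell(s)=\log\Gamma(0,s)-\mu s$. This continuous function satisfies $\ell(0)=0$ and $\ell(s)\le\log2K+\mu s$. By Eq.~(\ref{super}), $\ell(s)\ge\ell(u)-(u-s)$ for $s<u$. Let $s_j$ be the largest $s\le0$ with $\ell(s)=-j$. It exists when $\mu T\ge j+\log2K$, and
\begin{equation}
s_j\ge-(j+\log2K)/\mu,\qquad s_j-s_{j+1}\ge1. \label{records}
\end{equation}
For a record time $s=s_j$, put $\rho(t)=\Gamma(0,s)/\Gamma(0,t)$. We have $\ell(t)\ge\ell(s)$ on $[s,0]$. Together with Eq.~(\ref{super}), this gives, for $s\le u\le t\le0$,
\begin{equation}
\rho(s)=1,\qquad\rho(t)\le e^{-\mu(t-s)},\qquad e^{-(t-u)}\le\Gamma(t,u)\le\rho(t)/\rho(u). \label{rho}
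\end{equation}

\section{Finite nets of rate maps}\label{app:nets}
The functions $i\mapsto\phi(m_i)$, $m\in\V$, are a monotone transform of a vector space of dimension at most $p$. They form a VC-subgraph class, and their mean-square covering numbers are bounded in terms of $p$ and the accuracy alone \cite[Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7]{VW}. The addition formula for $\tanh$ gives, for every $A>0$,
\[
|\phi(y+a)-\phi(y+a')|\le e^{2A}|\phi(a)-\phi(a')|+2|y|/A .
\]
Take a fine net of the vectors $\phi(m)$, round their entries to a finite grid in $(-1,1)$, and subdivide the populations by the rounded values. This gives a modulus for $\{\phi(\cdot+m):m\in\V\}$ that depends only on $p$.

The functions $y\mapsto[\phi(y+a)-\phi(a)]/y$ are Lipschitz in $a$ and tend to zero uniformly as $|a|\to\infty$. They are therefore totally bounded in the supremum norm. This gives a common modulus for the families $\F_\alpha$, with the populations as cells.

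Now let $\F$ have modulus $\mathcal N$. For $\nu,\nu'\le R^2$,
\[
\|f^{(\nu)}-g^{(\nu')}\|_*\le(1+R)\|f-g\|_*+|\nu-\nu'|^{1/2}.
\]
Convex combinations of finitely many maps have finite nets, obtained by rounding the coefficients. Hence all time averages of maps $f^{(\nu)}$, with $f\in\F$ and $0\le\nu\le R^2$, have nets whose size is independent of $n$.

Approximation of a map also controls its derivative. If $|g_i''|\le C$, then $\|g'(y)\|\le\epsilon^{-1}\|g(y+\epsilon\one)-g(y)\|+C\epsilon$ for every $\epsilon>0$. Thus
\begin{equation}
\|g\|_*\to0\quad\text{implies}\quad\|g'(y)\|\to0\quad\text{uniformly for bounded }\|y\|. \label{deriv}
\end{equation}

Finally, fix $k$, $T$ and a time step $\Delta$. A \emph{discrete cascade} is a recursion started from zero,
\[
\tilde x^{[l+1]}_j=(1-\Delta)\tilde x^{[l+1]}_{j-1}+\Delta\sigma WPg^l_j(\tilde x^{[l]}_{j-1}),\qquad\tilde x^{[0]}=0,\qquad l<k,
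\]
in which each $g^l_j$ belongs to a fixed $\Delta$-net of the time averages above. The number of discrete cascades is bounded independently of $n$. Choose $g^l_j$ within $\Delta$ of the average of $f_t^{(\nu^l_t)}$ over the $j$th step. Induction on $l$ shows that this discrete cascade approximates Eq.~(\ref{cascade}) with error $O(\Delta)$, uniformly in $n$ and in the orbit.

\section{Comparison of volumes}\label{app:volume}
Define $\Phi^{[0]}=0$ and
\[
\Phi_t=\sigma\int_{-T}^te^{u-t}Pf_u(x_u)\,du,\qquad
\Phi^{[l+1]}_t=\sigma\int_{-T}^te^{u-t}Pf_u^{(\nu^l_u)}(x^{[l]}_u)\,du .
\]
Then $\|\Phi_t\|\le\sigma(1+R)$, and
\begin{equation}
x^{[l]}_t=W\Phi^{[l]}_t,\qquad\|x_t-W\Phi_t\|\le Re^{-(t+T)}+c. \label{xphi}
\end{equation}

Fix a deterministic partition of the neurons into a bounded number of cells. We regard vectors as random variables by choosing a neuron uniformly at random, on a probability space that may carry further randomness. We say that $W$ is \emph{$\beta$-Gaussian} on a subspace $H$ if there is a linear isometry $G:H\to L^2$ with two properties. Its image is a centered Gaussian space independent of the cell of the neuron, and $W|_H-G$ has Hilbert--Schmidt norm at most $\beta$.

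\begin{lemma}\label{lem:volume}
There is $C_0=C_0(\sigma,R,\mu)$ with the following property. Fix $T$, $k$, $0<\epsilon\le1$ and the partition. With high probability, for every forgetting orbit and every record time $s$, there is a subspace $H$ such that
\begin{enumerate}
\item[(i)] $\dist(\Phi_t,H)\le C_0e^{-\mu(t-s)}$ for $t\in[s,0]$;
\item[(ii)] $\dist(\Phi^{[l]}_t,H)\le\epsilon$ for $l\le k$ and $t\in[-T,0]$;
\item[(iii)] $W$ is $\beta$-Gaussian on $H$, where
\[
\beta^2=C_0\epsilon^2+2\log(1+\theta/\epsilon),\qquad\theta=\min_{s\le t\le0}\big(\|x_t-x_s\|+C_0e^{-\mu(t-s)}\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
In this proof, $C$ and $C_1$ depend only on $\sigma,R,\mu$. Choose $\Delta\le\epsilon^2e^{-2T}$ small, depending also on $k$, and assume $c\le\Delta$.

\emph{Finitely many schemes.} A scheme consists of a discrete cascade and a recursion
\begin{equation}
y_j=(1-\Delta)y_{j-1}+\Delta\sigma WPg_j(y_{j-1})+\sqrt\Delta\,b_j\zeta_j,\qquad1\le j\le J\le T/\Delta. \label{scheme}
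\end{equation}
The maps $g_j$ belong to the fixed $\Delta$-net, and each $b_j$ is a number $\epsilon2^{-a}$, $a\in\mathbb N_0$, in $[\epsilon e^{-3T/2}/2,\epsilon]$. The number of schemes is bounded independently of $n$. The data of a scheme are $(y_0,\zeta_1,\dots,\zeta_J)$. We write $|\cdot|$ for the product of Lebesgue measure on $y_0$ and standard Gaussian measure on the $\zeta_j$.

A scheme multiplies $W$ by a bounded number $Q$ of vectors, each determined by the data and the earlier products. Orthonormalize these vectors in order. If one of them lies in the span of its predecessors, substitute a new orthogonal direction by a fixed rule. Let $H$ be the span of the resulting orthonormal vectors, and let $\xi_1,\dots,\xi_Q$ be their images under $W$. For fixed data, the $\xi_a$ are independent standard Gaussian vectors in $\R^n$. Indeed, conditionally on the earlier products, the restriction of $W$ to the orthogonal complement of the earlier vectors keeps its original law.

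\emph{Upper bound.} For a cell $S$, let $\pi_S$ be the empirical distribution of $(\xi_{1,i},\dots,\xi_{Q,i})$ over $i\in S$. Put
\[
\beta(\xi)^2=\sum_S\frac{\#S}{n}\,\mathcal W_2\big(\pi_S,N(0,1_Q)\big)^2 .
\]
Optimal couplings within the cells show that $W$ is $\beta(\xi)$-Gaussian on $H$. The function $\beta(\xi)$ is $n^{-1/2}$-Lipschitz in the entries of $\xi$, and its mean tends to zero. Gaussian concentration gives $\Pr(\beta(\xi)\ge b)\le e^{-nb^2/2+o(n)}$.

Let $\mathcal B(r,b)$ be the set of data for which
\[
\|y_0\|\le R+2,\qquad\dist(y_0,WH)\le r,\qquad\beta(\xi)\ge b .
\]
Since $WH$ is the span of the $\xi_a$, the first two conditions confine $y_0$, for given $\xi$, to a tube of volume at most $(2\pi er^2)^{n/2}e^{o(n)}$. The law of $\xi$ does not depend on the data. Fubini's theorem therefore gives
\begin{equation}
\E|\mathcal B(r,b)|\le(2\pi er^2)^{n/2}e^{-nb^2/2+o(n)}. \label{upper}
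\end{equation}

\emph{Lower bound.} Fix $W$, a forgetting orbit and a record time $s$. Put $t_j=s+j\Delta$, $J=\lfloor|s|/\Delta\rfloor$ and $\rho_j=\rho(t_j)$. Choose $g_j$ within $\Delta$ of the average of $f_t$ over $[t_{j-1},t_j]$. Choose $b_j$ between $\epsilon\rho_j^{3/2}/2$ and $\epsilon\rho_j^{3/2}$, and take the discrete cascade that approximates Eq.~(\ref{cascade}). Let $\mathcal A$ be the set of data for which
\[
\|y_0-x_s\|\le\epsilon+\epsilon^3,\qquad\|y_j-x_{t_j}\|\le C\epsilon\rho_j\quad\text{for all }j .
\]
We claim that, for a suitable $C$ and all large $n$,
\begin{equation}
|\mathcal A|\ge(2\pi e\epsilon^2)^{n/2}e^{-C_1\epsilon^2n}. \label{lower}
\end{equation}

Take independent standard Gaussian vectors $\omega_0,\dots,\omega_J$, and define
\[
w_0=\epsilon\omega_0,\qquad w_j=U(t_j,t_{j-1})w_{j-1}+\sqrt\Delta\,b_j\omega_j,\qquad y_j=x_{t_j}+w_j .
\]
By Eqs.~(\ref{compare}) and (\ref{rho}), the vector of variances of the coordinates of $w_j$ has norm at most
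\[
2\epsilon^2\rho_j^2+2\sum_{a=1}^j\Delta b_a^2\frac{\rho_j^2}{\rho_a^2}\le2\Big(1+\frac1\mu\Big)\epsilon^2\rho_j^2 .
\]
Write $\|w\|_4=(n^{-1}\sum_iw_i^4)^{1/4}$. Then $\E\|w_j\|_4\le C\epsilon\rho_j$. Moreover, $\|w_j\|_4$ is an $O(n^{-1/4})$-Lipschitz function of the entries of the $\omega_a$. With probability tending to one, uniformly in the orbit, we therefore have
\begin{equation}
\|w_j\|\le\|w_j\|_4\le C\epsilon\rho_j\quad\text{for all }j. \label{wbound}
\end{equation}

The sequence $y_j$ solves Eq.~(\ref{scheme}) with $\zeta_j=\omega_j+\sqrt\Delta\,r_j/b_j$, where $r_j$ is a function of $w_{j-1}$. To estimate it, use $|f_{t,i}(x_i+w_i)-f_{t,i}(x_i)-f_{t,i}'(x_i)w_i|\le w_i^2/2$ and the Lipschitz continuity of the orbit. This gives
\[
\|r_j\|\le C\|w_{j-1}\|_4^2+C\Delta(1+\|w_{j-1}\|).
\]
Equation (\ref{rho}) implies $\rho_{j-1}\le e\rho_j$ and $\Delta\le\epsilon^2\rho_j^2$. On the event (\ref{wbound}), it follows that $\|r_j\|\le C\epsilon^2\rho_j^2$, and hence
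\[
\sum_j\|\zeta_j-\omega_j\|^2\le C\epsilon^2\sum_j\Delta\rho_j\le C\epsilon^2 .
\]
The sum $\sum_j\langle\omega_j,\zeta_j-\omega_j\rangle$ is a martingale with variance $O(1/n)$. With probability tending to one, it and $\|\omega_0\|^2-1$ are at most $\epsilon^2$ in absolute value. Call the intersection of these events $\Omega_0$.

The map $(\omega_0,\dots,\omega_J)\mapsto(y_0,\zeta_1,\dots,\zeta_J)$ is a triangular bijection with Jacobian $\epsilon^n$, and it sends $\Omega_0$ into $\mathcal A$. Thus
\[
|\mathcal A|\ge(2\pi\epsilon^2)^{n/2}\,\E\Big[1_{\Omega_0}\exp\frac n2\Big(\|\omega_0\|^2+\sum_{j\ge1}\big(\|\omega_j\|^2-\|\zeta_j\|^2\big)\Big)\Big],
\]
which proves Eq.~(\ref{lower}).

\emph{Comparison.} For data in $\mathcal A$, the vector $\sigma\sum_{t_j\le t}\Delta e^{t_j-t}Pg_j(y_{j-1})$ belongs to $H$. Its distance from $\Phi_t$ is at most
\[
Ce^{-(t-s)}+C\int_s^te^{u-t}e^{-\mu(u-s)}\,du+C\Delta\le Ce^{-\mu(t-s)}.
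\]
This proves (i). The discrete cascade gives (ii) in the same way. For large $C_0$, Eq.~(\ref{xphi}) and the last bound give $\dist(x_s,WH)\le\theta$. Hence $\dist(y_0,WH)\le r$, where $r$ is $\theta+\epsilon+\epsilon^3$ rounded up to a multiple of $\epsilon^3$. Since $\theta\le C_0$, only boundedly many values of $r$ occur.

Put $b^2=2\log(r/\epsilon)+2(C_1+2)\epsilon^2$. Apply Markov's inequality to Eq.~(\ref{upper}), and take a union bound over the schemes and the values of $r$. With high probability, every $|\mathcal B(r,b)|$ is smaller than the right-hand side of Eq.~(\ref{lower}). This event does not refer to any orbit. On it, for every forgetting orbit and record time, some data in $\mathcal A$ lie outside $\mathcal B(r,b)$, and so have $\beta(\xi)<b$. Finally, $\log(r/\epsilon)\le\log(1+\theta/\epsilon)+2\epsilon^2$, which gives (iii).
\end{proof}

\section{Recurrence of forgetting orbits}\label{app:recurrence}
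Let $Z_t$ be a centered Gaussian process, and let $g_t$ be Lipschitz $C^1$ functions. The Gaussian Poincar\'e inequality, applied to $\sum_ja_jg_{t_j}(Z_{t_j})$, says that the kernel
\begin{equation}
\E[g_t'(Z_t)g_s'(Z_s)]\,\E[Z_tZ_s]-\operatorname{Cov}\big(g_t(Z_t),g_s(Z_s)\big) \label{poincare}
\end{equation}
is positive semidefinite.

We use this along sequences of orbits, with $o(1)$ understood uniformly on bounded time intervals. Bounded Hilbert-space-valued functions $(\varphi,d,z)$ have \emph{property (P)} if
\[
\langle d_t,d_s\rangle\langle z_t,z_s\rangle-\langle\varphi_t,\varphi_s\rangle
\]
differs by $o(1)$ from a positive semidefinite kernel. Products of positive semidefinite kernels are positive semidefinite. So, for Hilbert-space-valued weights $a$ dominated by a fixed integrable function, (P) implies
\begin{equation}
\Big\|\int a(u)\otimes P\varphi_u\,du\Big\|\le\Big\|\int a(u)\otimes d_u\otimes z_u\,du\Big\|+o(1). \label{tensor}
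\end{equation}

\begin{lemma}\label{lem:return}
Fix $\theta_0>0$ and an integer $a_0\ge1$. For every sufficiently large $T$, with high probability, every forgetting orbit has record times with $j\ge a_0$, $j'\ge j+a_0$ and $\|x_{s_j}-x_{s_{j'}}\|\le\theta_0$.
\end{lemma}
\begin{proof}
Choose an integer $a\ge a_0$ such that
\begin{equation}
\sigma(1+R)\,C_\sigma\sqrt{1+L}\,e^{-\mu L}\le\theta_0/3\qquad\text{for all }L\ge a. \label{choicea}
\end{equation}
For large $J$, Eq.~(\ref{records}) shows that at least $J$ of the intervals $[s_{(i+1)a},s_{ia}]$, $1\le i\le2J$, have length between $a$ and $4a/\mu$. On such an interval, of length $L$, Eq.~(\ref{rho}) gives $\Gamma\le e^{-\mu L}$.

Apply Lemma \ref{lem:volume} with $\epsilon=1$ at a much earlier record time. For large $T$, we obtain a subspace $H$ such that $\dist(\Phi_t,H)$ and $\|x_t-W\Phi_t\|$ are at most $1/J$ for $t\ge s_{(2J+1)a}-1$. The operator $\mathcal E=W|_H-G$ has Hilbert--Schmidt norm bounded by a constant independent of $J$ and $T$.

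It remains to prove a deterministic claim: if $J$ is large enough, the states at two right endpoints of the intervals are within $\theta_0$. Suppose that this fails for a sequence of networks and orbits with $J\to\infty$.

\emph{Selection of intervals.} After discarding intervals and passing to a subsequence, we may assume that their lengths converge to a common value $L$. Keep the right endpoints, adjust the lengths to $L$, and translate each interval to $[0,L]$. Let a superscript $(j)$ refer to the $j$th interval, and let $\Psi^{(j)}_t$ be the orthogonal projection of $\Phi^{(j)}_t$ onto $H$. By Ramsey's theorem, we can keep $r\to\infty$ intervals for which each of the following is independent of $j$, or of the pair $j<j'$, up to $o(1)$:
\[
\langle\Psi^{(j)}_t,\Psi^{(j)}_s\rangle,\qquad\langle\Psi^{(j)}_t,\Psi^{(j')}_s\rangle,\qquad\mathcal E\Psi^{(j)}_t,\qquad\int_0^tf^{(j)}_u\,du,\qquad\int_0^t\!\!\int_0^s\langle d^{(j)}_u,d^{(j)}_v\rangle\,dv\,du .
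\]
Indeed, these functions are uniformly Lipschitz in time, and their values lie in sets with uniformly bounded covering numbers. For the third, this holds because $\mathcal E$ is within $\eta$ in operator norm of an operator of rank $O(\eta^{-2})$. For the fourth, it follows from Appendix \ref{app:nets}.

Put $f=f^{(1)}$. Freezing $x^{(j)}_u$ on short intervals and using Eq.~(\ref{deriv}), we find
\begin{equation}
\int_0^t(f^{(j)}_u-f_u)(x^{(j)}_u)\,du=o(1),\qquad\int_0^t\big(d^{(j)}_u-f_u'(x^{(j)}_u)\big)\,du=o(1). \label{samef}
\end{equation}
Denote averages over $j$ by a bar. In $\R^n\otimes\R^r$, with the inner product averaged over both indices, define
\[
\psi^{(j)}_t=\Psi^{(j)}_t-\bar\Psi_t,\qquad\varphi^{(j)}_t=f_t(x^{(j)}_t)-\overline{f_t(x_t)},\qquad\hat d^{(j)}_t=f_t'(x^{(j)}_t).
\]
The contribution of $\mathcal E$ cancels in differences. Hence
\begin{equation}
x^{(j)}_t-\bar x_t=G\psi^{(j)}_t+o(1),\qquad\psi_t=e^{-t}\psi_0+\sigma\int_0^te^{u-t}P\varphi_u\,du+o(1). \label{psi}
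\end{equation}

\emph{Property (P).} Let $S(t,s)$ be the common value of $\langle\Psi^{(j)}_t,\Psi^{(j')}_s\rangle$ for $j<j'$. Let $\Psi'$ and $\Psi''$ be the averages over the first and second halves of the intervals. The quantities $\|\Psi'_t\|^2$, $\|\Psi''_t\|^2$ and $\langle\Psi'_t,\Psi''_t\rangle$ all equal $S(t,t)+o(1)$, so $\Psi'_t-\Psi''_t=o(1)$. Therefore $S(t,s)=\langle\bar\Psi_t,\bar\Psi_s\rangle+o(1)$ is asymptotically symmetric, and
\[
\langle\psi^{(j)}_t,\psi^{(j')}_s\rangle=\delta_{jj'}\langle\psi_t,\psi_s\rangle+o(1).
\]
Let $Z$ be a centered Gaussian process with covariance $\langle\psi_t,\psi_s\rangle$. The Gaussian pairs $(G\psi^{(j)}_t,G\psi^{(j)}_s)$ are asymptotically pairwise independent copies of $(Z_t,Z_s)$. By the weak law of large numbers and the bound on their fourth moments, their empirical distribution over $j$ approaches the law of $(Z_t,Z_s)$ in mean-square $\mathcal W_2$ distance. By Eq.~(\ref{psi}), the same holds for the empirical distribution over $j$ of $(x^{(j)}_{t,i}-\bar x_{t,i},\,x^{(j)}_{s,i}-\bar x_{s,i})$, in mean square over the neurons $i$.

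For each neuron, apply Eq.~(\ref{poincare}) to $g_t(z)=f_{t,i}(\bar x_{t,i}+z)-f_{t,i}(\bar x_{t,i})$. These functions vanish at zero, are $1$-Lipschitz, and have bounded $1$-Lipschitz derivatives. The error made in replacing Gaussian averages by averages over $j$ is therefore controlled regardless of $\bar x$. Averaging over $i$ shows that $(\varphi,\hat d,\psi)$ has property (P).

\emph{Contraction.} Insert the second part of Eq.~(\ref{psi}) into $\|\psi_L\|$, apply Eq.~(\ref{tensor}), and repeat. The remainder after $k$ steps is at most a constant times $(\sigma L)^k/k!$. Thus
\[
\|\psi_L\|\le\|\psi_0\|\,e^{-L}\sum_k\sigma^k\|\hat\Theta_k(L,0)\|+o(1),
\]
where $\hat\Theta_k$ is built from $\hat d$. The number $\|\hat\Theta_k\|^2$ is the integral of a $k$-fold tensor power of the bounded kernel $\langle\hat d_u,\hat d_v\rangle$. It is therefore continuous under weak-$*$ convergence of that kernel. By Eq.~(\ref{samef}) and the selection of the intervals, we may replace $\hat d$ by $d^{(1)}$.

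Equations (\ref{lone}) and (\ref{choicea}) now give $\|\psi_L\|\le\theta_0/3+o(1)$. By Eq.~(\ref{psi}), the mean of $\|x^{(j)}_L-x^{(j')}_L\|^2$ over all pairs is at most $2\theta_0^2/9+o(1)$. This contradicts the assumption that all distinct pairs are more than $\theta_0$ apart.
\end{proof}

\section{Proof of Proposition \ref{prop}}\label{app:end}
Choose $k\ge1$ such that
\begin{equation}
R\int_0^\infty\min\Big(2Ke^{-\lambda\tau},\ e^{-\tau}\frac{(\sigma\tau)^k}{k!}\Big)\,d\tau\le\frac\delta2. \label{choicek}
\end{equation}
This is possible by dominated convergence.

\emph{The discrepancy is small.} Fix $0<\eta<1$, and use the cells that the modulus provides at accuracy $\eta$. Choose $\epsilon\le\eta$ with $(C_0+2)\epsilon^2\le\eta^2$. Then choose $a_0\ge1/\eta$ with $C_0e^{-\mu a_0}\le\epsilon^3/2$. Apply Lemma \ref{lem:return} with $\theta_0=\epsilon^3/2$, and Lemma \ref{lem:volume} at $s=s_{j'}\le-2a_0$. Taking $t=s_j$ in the definition of $\theta$ gives $\theta\le\epsilon^3$, and so $\beta\le\eta$.

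Thus, for a suitable $T\ge2/\eta$ and $c\le\eta$, the following holds with high probability. Every forgetting orbit has a subspace $H$ on which $W$ is $\eta$-Gaussian, and which is within $\eta$ of $\Phi_t$ and $\Phi^{[l]}_t$ for all $t\in[-1/\eta,0]$ and $l\le k$.

It suffices to show that this property implies the proposition when $\eta$ is small and $n\ge1/\eta$. We consider an arbitrary sequence of such orbits with $\eta\to0$.

\emph{The mean-field equation.} By Eq.~(\ref{xphi}), $x_t$ and $x^{[l]}_t$ are within $o(1)$ of the images under $G$ of the projections of $\Phi_t$ and $\Phi^{[l]}_t$ onto $H$. This has two consequences.
\begin{enumerate}
\item Inner products among the $x_t$ and $x^{[l]}_t$ equal the corresponding inner products among the $\Phi_t$ and $\Phi^{[l]}_t$, up to $o(1)$.
\item Any fixed number of these vectors are within $o(1)$ in $L^2$ of jointly Gaussian centered variables independent of the cell.
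\end{enumerate}
The second gives the Gaussian part of the MFT.

Replace $f_t$ by a member $g_t$ of the $\eta$-net, whose components coincide within each cell. By Appendix \ref{app:nets}, this changes $f_t(x_t)$, $d_t$, $f_t^{(\nu)}(x^{[l]}_t)$ and $C(t,s)$ by $o(1)$. Inner products and population averages of the resulting vectors can be computed from the Gaussian law, up to $o(1)$. In particular,
\[
\langle Pf_t(x_t),Pf_s(x_s)\rangle=C(t,s)+o(1).
\]
Together with $D(t,s)=\langle\Phi_t,\Phi_s\rangle+o(1)$, this gives Eq.~(\ref{mft}) with error $o(1)$. Here and below, the distant past contributes negligibly, because all kernels are bounded and the weights decay exponentially.

\emph{The cascade.} Put
\[
z^l_t=x_t-x^{[l]}_t,\qquad\varphi^l_t=f_t(x_t)-f_t^{(\nu^l_t)}(x^{[l]}_t),
\]
so that
\begin{equation}
\Phi_t-\Phi^{[l+1]}_t=\sigma\int_{-T}^te^{u-t}P\varphi^l_u\,du. \label{difference}
\end{equation}
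We show by induction that $\langle z^l_t,x^{[l]}_s\rangle=o(1)$. This is trivial for $l=0$.

Suppose that it holds for some $l<k$. Then $\nu^l_t=\|z^l_t\|^2+o(1)$. Let $Y$ and $Z$ be centered Gaussian processes with covariances $\langle x^{[l]}_t,x^{[l]}_s\rangle$ and $\langle z^l_t,z^l_s\rangle$, independent of each other and of the cell. The vector $(x^{[l]}_t,x^{[l]}_s,z^l_t,z^l_s)$ can be coupled to $(Y_t,Y_s,Z_t,Z_s)$ within $o(1)$ in $L^2$, with the cell kept fixed. Under this coupling,
\[
\varphi^l_t=g_t(Y_t+Z_t)-\E[g_t(Y_t+Z_t)\mid\text{cell},Y]+o(1),\qquad d_t=g_t'(Y_t+Z_t)+o(1).
\]
Hence $\Pi\varphi^l_t=o(1)$ and $\langle\varphi^l_t,f_s^{(\nu^l_s)}(x^{[l]}_s)\rangle=o(1)$. By Eq.~(\ref{difference}), $\langle\Phi_t-\Phi^{[l+1]}_t,\Phi^{[l+1]}_s\rangle=o(1)$. The first consequence above completes the induction.

Applying Eq.~(\ref{poincare}) conditionally on the cell and on $Y$ also shows that $(\varphi^l,d,z^l)$ has property (P) for every $l<k$. Starting from $\|z^k_0\|$, use the first consequence, Eq.~(\ref{difference}) and Eq.~(\ref{tensor}) in turn, $k$ times. Since $z^0=x$, we obtain
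\[
\|z^k_0\|\le\sigma^k\Big\|\int_{0>u_1>\dots>u_k>-T}e^{u_k}\,d_{u_1}\otimes\dots\otimes d_{u_k}\otimes x_{u_k}\,du_1\cdots du_k\Big\|+o(1).
\]
All inner products of the vectors $d_u$ are nonnegative, and $|\langle x_u,x_v\rangle|\le R^2$. We may therefore replace the last tensor factor by the scalar $R$. Writing $e^{u_k}=e^{-T}+\int_{-T}^{u_k}e^s\,ds$ then gives
\[
\|z^k_0\|\le R\int_{-T}^0e^s\sigma^k\|\Theta_k(0,s)\|\,ds+o(1).
\]
The integrand is at most $\Gamma(0,s)\le2Ke^{\lambda s}$, and also at most $e^s(\sigma|s|)^k/k!$. By Eq.~(\ref{choicek}), $\|x_0-x^{[k]}_0\|\le\delta/2+o(1)$. This completes the proof. \qed

\end{document}
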